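# Independent Set and Node Cover in Bounded Degree: Approximability at Every Density

Claude

*Autonomous unpublished manuscript*

Papadimitriou and Yannakakis proved that independent set, node cover and dominating set are MAX SNP-complete on graphs of maximum degree $B$. For all large $B$ and every density $q$, we determine up to an absolute constant factor how large an independent set can be found in randomized polynomial time when one with $qn$ nodes exists. For fixed $q<1/2$ the answer has order $nB^{2q-1}(\ln B)^{-q}$. We locate the best ratio for node cover to within $O((\ln\ln B/\ln B)^2)$; it is
$$2-\frac{2\ln\ln B-\ln\ln\ln B+2-\ln4\pi+o(1)}{\ln B}.$$
For independent set in graphs of average degree $d$, the best ratio is $\Theta(d/\ln^{3/2}d)$. The algorithms are unconditional. The matching lower bounds assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under the latter assumption alone, dominating set cannot be approximated within $\ln B-\ln\ln B-\ln\ln\ln B-O(1)$.

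## 1. Introduction and Definitions

The main theorem of Papadimitriou and Yannakakis [PY, Theorem 2] shows that ten optimization problems are complete for MAX SNP. Together with the PCP theorem [ALMSS], it implies that each of them is NP-hard to approximate within some constant. It does not say what the constant is, or which instances are hard. Three of the ten are graph problems with a degree bound $B$, and for these one also wants the dependence on $B$.

An approximation ratio answers such questions only in part, since it records what happens at the least favorable value of the optimum. A fuller answer is a *curve*: for each $q$, the density of the independent set that can be found when one of density $q$ exists. Its slope at the low end gives the ratio for independent set, and its slope at the high end gives the ratio for node cover. We determine this whole curve up to a constant factor, and its high end much more precisely. The lower bounds assume Khot's Unique Games Conjecture (UGC) [K] and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

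The known algorithms round a semidefinite program with a Gaussian threshold [KMS, AK, H]. The known hard instances are random sparse subgraphs of a graph that behaves like Gaussian space [AKS]. Each method loses something. Gaussian rounding loses a factor $1/q$, which we recover by simulated annealing. The analysis of the hard instances loses a power of $\ln B$ by counting all node sets alike, and we recover it by classifying sets according to their local density. For node cover, we let the threshold vary linearly with the value of the node in the relaxation.

We now define the curve. Throughout, $B$ is larger than a suitable absolute constant, and
$$L=\ln B,\qquad \eta=(\ln L/L)^2 .$$
The letters $c,C$ denote positive absolute constants. We write $\alpha(G)$ for the independence number and $e(S)$ for the number of edges inside $S$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $Q=1-\Phi$. Define $\tau$ by $Q(\tau)=1/B$, so that $L\le\tau^2\le 2L$ and $\tau^2=2L-O(\ln L)$. Put
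$$g(q)=Q\big(\tau\sqrt{1-2q}\big),\qquad R=\max_{0\le q\le 1/2}\frac{1-g(q)}{1-q},$$
and let $q^*$ attain the maximum. The curve is
$$
\beta(q)=\begin{cases}(1+qL^2)/B, & 0<q\le 1/L,\\ g(q)/q, & 1/L<q\le q^*,\\ 1-R(1-q), & q^*<q<1.\end{cases}
$$
Proposition 2 below gives $\frac12-q^*\sim\ln L/(2L)$. Since $Q(t)=\Theta(\varphi(t)/t)$ for $t\ge1$, in the middle range we have, uniformly in $q$,
$$\beta(q)=\Theta\left(\frac{B^{2q-1}L^{-q}}{q\sqrt{1-2q}}\right).$$

For $0<q<1/2$, let $X,Y$ be standard normal variables with correlation $-q/(1-q)$, and let $\kappa=(1-2q)^{-1/2}$. Define functions $\Gamma$ and $\psi$ on $[0,1]$, depending on $q$, by
$$\Gamma(Q(t))=\Pr[X\ge t,\ Y\ge t],\qquad \psi(Q(t))=Q(\kappa t).$$
Note that $\psi(g(q))=1/B$. Finally let $\bar x=(1-\tau^{-2})/2$, so that $g(\bar x)=Q(1)$.

**PROPOSITION 1.**

(a) *On $[0,\bar x]$ we have $L\le(\ln g)'\le4L$.*

(b) *$\Gamma'=2\psi$. Hence $\Gamma$ is convex, and $\mu\psi(\mu/2)\le\Gamma(\mu)\le2\mu\psi(\mu)$.*

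(c) *If $0<\mu\le K\mu\le1/2$, then $K^{1+q}\le\psi(K\mu)/\psi(\mu)\le K^{1/(1-2q)}$.*

*Proof.* The function $h=\varphi/Q$ has the following standard properties on $t>0$: it increases, $h(t)/t$ decreases, and $t\le h(t)\le t+1/t$.

For (a), $(\ln g)'=\tau^2h(t)/t$, where $t=\tau\sqrt{1-2q}\ge1$. For (b), differentiate and use $\Pr[Y\ge t\mid X=t]=Q(\kappa t)$; the inequalities follow because $\psi$ increases. For (c), at $\mu=Q(t)$ the derivative of $\ln\psi$ with respect to $\ln\mu$ is $\kappa h(\kappa t)/h(t)$. This lies in $[\kappa,\kappa^2]$, and $\kappa\ge1+q$. ∎

Let $R(\sigma)=\max_{t\ge0}2\Phi(t)/(1+t^2/\sigma^2)$. The substitution $t=\tau\sqrt{1-2q}$ shows that $R=R(\tau)$.

**PROPOSITION 2.** *Suppose that $\sigma^2=2L+O(\ln L)$ and that $t$ attains $R(\sigma)$. Then*
$$\varphi(t)=R(\sigma)t/\sigma^2,\qquad Q(t)\sim1/L,\qquad t^2=2\ln L-\ln\ln L-\ln4\pi+o(1).$$
*Moreover $R(\sigma)=R+O(\eta)$, and*
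$$R=2-\frac{2\ln L-\ln\ln L+2-\ln4\pi+o(1)}{L}.$$

*Proof.* Evaluating at $\sqrt\sigma$ shows that $R(\sigma)\to2$, so $t\to\infty$. The first equation is the stationarity condition. It gives $\varphi(t)/t\sim1/L$, which implies the next two statements. To compare $R(\sigma)$ with $R(\tau)$, evaluate each function at a maximizer of the other. The denominator changes by $O(\ln L)\cdot|\sigma^{-2}-\tau^{-2}|=O(\eta)$. The expansion of $R$ follows by substitution. ∎

Our algorithms solve semidefinite programs and sample from real distributions. As usual, we suppress the exponentially small errors due to finite precision.

## 2. The Complete Problems

We treat two of the complete problems here, and the third in the next section.

1. INDEPENDENT SET-$B$: Find a largest independent set in a graph of maximum degree at most $B$. Bansal, Gupta and Guruganesh [BGG] obtained ratio $(B/L^2)(\ln L)^{O(1)}$ in time $2^{O(B)}n^{O(1)}$. Hardness $\Omega(B/L^2)$ was proved under the UGC by Austrin, Khot and Safra [AKS], and without it by Bhangale and Khot [BK]. At a fixed density $q<1/2$, Halperin's rounding bound [H] has order $B^{2q-1}L^{-1/2}$. The instances of [AKS], analyzed by a union bound over all sets, give hardness at order $B^{2q-1}L^{1-3q}$.

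2. NODE COVER-$B$: Find a smallest node cover in such a graph. Halperin [H] obtained ratio $2-(2+o(1))\ln L/L$, and [AKS] matched this under the UGC. This leaves an uncertainty of $o(\ln L/L)$, which we reduce to $O(\eta)$. Without a degree bound, NP-hardness of every ratio below 2 was recently announced in [O].

**THEOREM 1.** *There is a randomized algorithm, running in time polynomial in $n$ and $L$, with the following guarantees on every $n$-node graph $G$ of maximum degree at most $B$.*

(a) *It finds a node cover of expected size at most $R+O(\eta)$ times the optimum.*

(b) *For every $0<q<1$, if $\alpha(G)\ge qn$, it finds an independent set of expected size at least $c\beta(q)n$. For $q>q^*$ the expected size is at least $(\beta(q)-O(\eta))n$.*

We start from Lovász's relaxation [Lo]. Maximize $\sum_vx_v$ over vectors $z_0,z_v$ satisfying
$$|z_0|=1,\qquad x_v=|z_v|^2=\langle z_v,z_0\rangle,\qquad \langle z_u,z_v\rangle=0\ \text{ for each edge }uv.$$
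The optimum is at least $\alpha(G)$. Put $\bar z_v=z_v-x_vz_0$. Then $|\bar z_v|^2=x_v(1-x_v)$, and on each edge
$$\langle\bar z_u,\bar z_v\rangle=-x_ux_v,\qquad|\bar z_u+\bar z_v|^2=(x_u+x_v)(1-x_u-x_v).\tag{1}$$
In particular, $x_u+x_v\le1$ on edges.

The first lemma is the annealing step. The chain in it need not mix. We use only that a step which gains little free energy leaves the distribution nearly stationary, a principle developed by Liu, Mohanty, Raghavendra, Rajaraman and Wu [LMRRW]. The second-moment calculation resembles Ginibre's [G]. Here we combine it with the vectors of the relaxation to obtain a cooling schedule along which almost no free energy is lost.

**LEMMA 1.** *Suppose a graph with $n$ nodes and $m$ edges has vectors $y_v$ with $|y_v|^2\le r$, and with $\langle y_u,y_v\rangle\le-1$ on edges. Let $0<p<1$ and $1\le b_0\le\ell$. In time polynomial in $n,r,\ell$ one can generate an independent set $I$ with*
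$$\ell\,\mathbb E|I|\ \ge\ np\Big(\ln\frac1p-\frac r{e^{b_0}-1}\Big)-b_0p^2m-ne^{-\ell}-1 .$$

*Proof.* For $b\ge1$ put $a=1-e^{-b}$. For a distribution $\nu$ on arbitrary node sets $S$, with entropy $H(\nu)$, define
$$W_b(S)=a^{r|S|}e^{-b\,e(S)},\qquad F_b(\nu)=H(\nu)+\mathbb E_\nu\ln W_b(S).$$
For $v\notin S$ let $w_v(S)=W_b(S+v)/W_b(S)\le1$. A *$b$-step* chooses a uniformly random node $v$, removes it from $S$ if present, and then inserts it with probability $w_v/(1+w_v)$. Let
$$\Delta_v=\sum_{S\not\ni v}|\nu(S+v)-w_v(S)\nu(S)|,\qquad\Delta=\max_v\Delta_v .$$

We first show that a $b$-step increases $F_b$ by at least $\Delta^2/(2n)$. Let $\nu_v$ be the distribution after a step at $v$. By the chain rule, $F_b(\nu_v)-F_b(\nu)$ is the relative entropy of $\nu$ with respect to $\nu_v$. Also
$$\|\nu-\nu_v\|_1=2\sum_{S\not\ni v}\frac{|\nu(S+v)-w_v(S)\nu(S)|}{1+w_v(S)}\ge\Delta_v .$$
Pinsker's inequality gives $F_b(\nu_v)-F_b(\nu)\ge\Delta_v^2/2$. Now average over $v$ and use the concavity of $F_b$.

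We next show that
$$\mathbb E_\nu\, e(S)\le\frac r{e^b-1}\,\mathbb E_\nu|S|+n^2r\Delta.\tag{2}$$
Let $\chi_v$ be the indicator of $v\in S$. Let $D_v(S)$ be $1$ if $v\in S$, and $-w_v(S)$ otherwise. If $|f|\le1$ and $f$ does not depend on $\chi_v$, then $|\mathbb E D_vf|\le\Delta$ by the definition of $\Delta$. There are three cases.

- Since $D_v^2\le2\chi_v-D_v$, we have $\mathbb ED_v^2\le2\mathbb E\chi_v+\Delta$.
- If $u,v$ are distinct and nonadjacent, then $D_u$ does not depend on $\chi_v$. So $|\mathbb ED_uD_v|\le\Delta$.
- If $u,v$ are adjacent, put $D_u^0(S)=D_u(S\setminus\{v\})$. Then
$$(1-a)D_uD_v=(1-a)D_u^0D_v-a\chi_vD_u+a\chi_u\chi_v .$$
This is immediate if $v\notin S$ or if $u,v\in S$; in the remaining case use $D_u=(1-a)D_u^0$. Thus $(1-a)\mathbb ED_uD_v$ is within $\Delta$ of $a\mathbb E\chi_u\chi_v$.

All inner products of the $y_v$ have absolute value at most $r$. Therefore
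$$0\le(1-a)\,\mathbb E\Big|\sum_vD_vy_v\Big|^2\le2(1-a)r\,\mathbb E|S|-2a\,\mathbb Ee(S)+n^2r\Delta .$$
As $2a\ge1$, this proves (2).

The algorithm starts from the distribution $\nu_0$ that includes each node independently with probability $p$. Let $J=\lceil\ell^2n^5r^2\rceil$, $s=(\ell-b_0)/J$ and $b_j=b_0+js$. For $j=1,\dots,J$, obtain $\nu_j$ from $\nu_{j-1}$ by one $b_j$-step.

The function $\ln(1-e^{-b})$ is concave, with derivative $1/(e^b-1)$. Apply (2) to $\nu_{j-1}$ and $b_j$, with $\Delta$ computed for this pair. We get
$$F_{b_j}(\nu_{j-1})-F_{b_{j-1}}(\nu_{j-1})\ge s\Big(\frac{r\,\mathbb E|S|}{e^{b_j}-1}-\mathbb Ee(S)\Big)\ge-sn^2r\Delta .$$
The step then gains at least $\Delta^2/(2n)$. Whatever $\Delta$ is, the net change is at least $-s^2n^5r^2/2$. Summing over $j$ gives $F_\ell(\nu_J)\ge F_{b_0}(\nu_0)-1$.

At the start,
$$F_{b_0}(\nu_0)\ge np\Big(\ln\frac1p-\frac r{e^{b_0}-1}\Big)-b_0p^2m .$$
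At the end, $H(\nu_J)-\ell\,\mathbb E|S|\le\ln\sum_Se^{-\ell|S|}\le ne^{-\ell}$, so
$$F_\ell(\nu_J)\le\ell\,\mathbb E(|S|-e(S))+ne^{-\ell}.$$
Delete one endpoint of every edge in the final set $S$ to obtain $I$. ∎

Let $V_x=\{v:x_v\ge x\}$, and define
$$\gamma(x)=\begin{cases}L^{3/2}x^{1/2}/B,&1/L^2\le x\le1/L,\\ g(x)/x,&1/L<x\le\bar x.\end{cases}$$
By Proposition 1(a) and $g\ge1/B$, this function is nondecreasing.

**LEMMA 2.** *For $1/L^2\le x\le\bar x$, one can generate in polynomial time an independent set of expected size at least $c\gamma(x)|V_x|-1$.*

*Proof.* Write $g=g(x)$, and take $\Gamma,\psi$ with parameter $x$. For $v\in V_x$ let $y_v=\bar z_v/x_v$, extended by a private coordinate so that $|y_v|^2=(1-x)/x$. By (1), these vectors have inner product $-1$ on edges.

Choose a standard Gaussian vector $\xi$. For a parameter $\mu$, let $S$ consist of the nodes of $V_x$ with $\langle y_v,\xi\rangle\ge|y_v|Q^{-1}(\mu)$. Then
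$$\mathbb E|S|=\mu|V_x|,\qquad\mathbb Ee(S)\le\tfrac12B|V_x|\Gamma(\mu)\le B\psi(\mu)\cdot\mu|V_x| .$$

Put $\ell=\frac12\min(1/x,L)$. If $\ell<30$, then $x>1/60$. Take $\mu=g/2$, so that $B\psi(\mu)\le1/2$ by Proposition 1(c). Deleting an endpoint of each edge of $S$ leaves at least $g|V_x|/4$ nodes in expectation, which suffices.

If $\ell\ge30$, take $\mu=ge^{(1-2x)\ell}$. Proposition 1(c), applied between $g$ and $1/2$, gives $g\cdot(B/2)^{1-2x}\le1/2$. Since $e^\ell\le\sqrt B$, we have $\mu\le1/2$. A second application gives $B\psi(\mu)\le e^\ell$. Apply Lemma 1 to the graph induced by $S$, with
$$r=1/x,\qquad b_0=\ln(1+4r/\ell),\qquad p=\ell e^{-\ell}/(8b_0).$$
We have $2\ell\le r\le4\ell^2$, so $1\le b_0\le\ln(1+16\ell)\le\min(\ell,\ell^2/128)$. Also $r/(e^{b_0}-1)=\ell/4$ and $\ln(1/p)\ge\ell-\ln\ell\ge\ell/2$. Averaging over $S$,
$$\ell\,\mathbb E|I|\ge\mu|V_x|\Big(\frac{p\ell}4-b_0p^2e^\ell-e^{-\ell}\Big)-1\ge\mu e^{-\ell}|V_x|\frac{\ell^2}{128b_0}-1 .$$
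Since $\mu e^{-\ell}=ge^{-2x\ell}\ge g/e$, it remains to check that $g\ell/b_0\ge c\gamma(x)$. For $x>1/L$ we have $\ell/b_0=1/(2x\ln9)$. For $x\le1/L$ we have $\ell=L/2$, $g\ge1/B$ and $b_0\le\sqrt{8/(xL)}$. ∎

*Proof of Theorem 1.* (a) Let $T^2=2L+4\ln L$, and let $t$ attain $R_1=R(T)$. Put
$$\delta_*=\frac{t^2}{2T^2},\qquad\omega=2\delta_*,\qquad s(\delta)=\frac{T^2}t(\delta+\delta_*),\qquad\delta_v=\frac12-x_v .$$
Call $v$ *low* if $\delta_v\le-\omega$, *high* if $\delta_v\ge\omega$, and *middle* otherwise. All neighbors of a low node are high.

Choose a standard Gaussian vector $\xi$ and standard normal variables $\xi_v$, all independent. Each $X_v=2\langle\bar z_v,\xi\rangle+2\delta_v\xi_v$ is standard normal. *Select* a middle node $v$ if $X_v>s(\delta_v+\omega^2)$. The low nodes, together with the selected nodes that have no selected neighbor, form an independent set. Output its complement.

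Consider adjacent middle nodes $u,v$, and put $\zeta=\delta_u+\delta_v+2\omega^2$. By (1), the variance of $X_u+X_v$ is at most $4\zeta$. Their thresholds add up to
$$\frac{T^2}t(\zeta+2\delta_*)\ge\frac{2T^2}t\sqrt{2\delta_*\zeta}=2T\sqrt\zeta .$$
So both are selected with probability at most $Q(T)\le1/(BL^2)$.

Now consider the line
$$\lambda(\delta)=1-R_1\big(\tfrac12+\delta\big)=Q(t)-R_1(\delta-\delta_*).$$
We have $s(\delta_*)=t$, and $\varphi(t)T^2/t=R_1$ by Proposition 2. Thus $\lambda$ is tangent to $Q(s(\delta))$ at $\delta_*$. By convexity, $Q(s(\delta))\ge\lambda(\delta)$ whenever $s(\delta)\ge0$. If $s(\delta)<0$ and $\delta\ge-\omega$, the same inequality holds, because its left side exceeds $1/2$ and its right side is $o(1)$.

A middle node therefore belongs to the cover with probability at most
$$1-\lambda(\delta_v+\omega^2)+L^{-2}\le R_1(1-x_v)+2\omega^2+L^{-2}.$$
Here $1-x_v\ge1/3$ and $\omega^2=O(\eta)$. For a high node, $R_1(1-x_v)\ge1-\lambda(\omega)\ge1$, since $Q(t)\sim1/L$ and $\delta_*\sim\ln L/(2L)$. Low nodes are never in the cover. Since $R_1=R+O(\eta)$, every node satisfies
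$$\Pr[v\text{ is in the cover}]\le(R+O(\eta))(1-x_v).\tag{3}$$
Finally, $\sum_v(1-x_v)\le n-\alpha(G)$.

(b) Run Lemma 2 for $x=\bar x$ and for every value $x_v$ in $[1/L^2,\bar x]$. Compute also a maximal independent set and the complement of the cover in (a). Return the largest of these sets, and let $A$ be its expected size. Then $A\ge\max(1,n/(B+1))$.

For $x\in[1/L^2,\bar x]$, the next value $x'\ge x$ that we tried has $V_{x'}=V_x$. Since $\gamma$ is nondecreasing, $|V_x|\le CA/\gamma(x)$. For $x\ge\bar x$ we have $|V_x|\le|V_{\bar x}|\le CA$. If $1/L\le y\le\bar x$, Proposition 1(a) gives
$$\int_y^{\bar x}\frac{x\,dx}{g(x)}\le\frac1{g(y)}\int_y^\infty xe^{-L(x-y)}dx\le\frac{2y}{Lg(y)} .$$
Since $\alpha(G)\le\sum_vx_v=\int_0^1|V_x|\,dx$, it follows that
$$\alpha(G)\le yn+CA\Big(\frac y{Lg(y)}+1\Big).\tag{4}$$
For $y=1/L$, we may replace the term $yn$ by
$$\frac n{L^2}+CA\int_{1/L^2}^{1/L}\frac{dx}{\gamma(x)}=O(AB/L^2).$$
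Hence also
$$\alpha(G)\le CAB/L^2.\tag{5}$$

If $q\le2/L$, the claim follows from (5) and $A\ge n/(B+1)$, because $g(q)\le e^8/B$.

If $2/L<q\le q^*$, note that $q^*\le\bar x$ by Proposition 2. Taking $y=q-1/L$ in (4) gives $n\le CA(y/g(y)+L)$. Proposition 1(a) gives $y/g(y)\le e^4/\beta(q)$. Moreover $\beta(q)\le\gamma(q^*)=O(1/L)$. So $A\ge c\beta(q)n$.

If $q>q^*$, part (a) gives $A\ge(\beta(q)-O(\eta))n$. This is at least $\beta(q)n/2$, since $\beta(q)\ge g(q^*)\sim1/L$. ∎

We now show that both parts of Theorem 1 are optimal.

**THEOREM 2.** *Assume the UGC. For all sufficiently large $B$ and every fixed $0<q<1$, there is a randomized polynomial-time reduction from SAT to graphs $G$ of maximum degree at most $B$ with the following properties, where $n$ is the number of nodes of $G$.*

(a) *If the formula is satisfiable, then $\alpha(G)\ge qn$.*

(b) *If it is not, then with probability at least $2/3$ we have $\alpha(G)\le C\beta(q)n$. For $q\ge q^*$ this bound can be replaced by $(1-R(1-q)+O(\eta))n$.*

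*In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, NODE COVER-$B$ has no randomized polynomial-time approximation with ratio $R-C\eta$.*

*Proof.* We start from the following result [AKS, Theorem 3.1].

> Assume the UGC, and fix $0<q<1/2$ and $\varepsilon>0$. A formula can be transformed in polynomial time into a set $U$ and a symmetric distribution $P$ on $U\times U$, with marginal $\pi$, as follows. If the formula is satisfiable, some $U_0\subseteq U$ has $\pi(U_0)\ge q-\varepsilon$ and $P(U_0\times U_0)=0$. Otherwise, every $S\subseteq U$ has $P(S\times S)\ge\Gamma(\pi(S))-\varepsilon$.

We may assume that $P$ gives the diagonal mass at most $\varepsilon$. Indeed, elements of $U$ in that construction carry long binary strings. Up to permutations, the two strings of a random pair are drawn coordinatewise from $00,01,10$ with probabilities $1-2q,q,q$. They coincide with probability exponentially small in their length.

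In the unsatisfiable case, every $f:U\to[0,1]$ then satisfies
$$\mathbb E_Pf(u)f(u')\ge\Gamma(\mathbb E_\pi f)-2\varepsilon.\tag{6}$$
To see this, put each $u$ in $S$ independently with probability $f(u)$, and use the convexity of $\Gamma$.

*The graph.* Suppose first that $1/L<q\le q^*$. We take $\varepsilon$ small and an integer $M$ large, both depending on $B$ and $q$. Let $N=|U|$. Replace each $u$ by a *cloud* of $n_u=\lceil MN\pi(u)\rceil$ nodes. The total number $n$ of nodes lies between $MN$ and $(M+1)N$.

Draw $m=\lceil BMN/8\rceil$ edges independently. For each, choose $(u,u')$ from $P$, and then a uniformly random node in each of the two clouds. Call a node *bad* if it carries a loop or meets more than $B$ drawn edges. Delete all edges at bad nodes, and merge parallel edges.

The number of draws meeting a given node is binomial with mean at most $B/3$. So the expected number of bad nodes is at most $n(e/3)^B+m\varepsilon\le n/(10B)$. With probability at least $9/10$ there are at most $n/B$ of them.

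In the satisfiable case, the clouds of $U_0$ form an independent set of size at least $(q-\varepsilon')n$, where $\varepsilon'=\varepsilon+1/M$. Adding $\lceil2\varepsilon'n\rceil$ isolated nodes gives (a).

Assume now that the formula is unsatisfiable. For a set $I$ of cloud nodes, let $f_I(u)$ be the fraction of the cloud of $u$ that lies in $I$, and let $\rho(I)=\mathbb E_\pi f_I$. Then
$$MN\rho(I)\le|I|\le MN\rho(I)+N .$$
Call $I$ *free* if it contains no drawn edge or loop. We have
$$\Pr[I\text{ is free}]\le\exp\big(-m\,\mathbb E_Pf_I(u)f_I(u')\big).\tag{7}$$
When there are at most $n/B$ bad nodes, the independence ratio of the final graph exceeds the largest $\rho$ of a free set by at most $2/B$. It remains to bound $\rho$ on free sets.

*The middle range.* Write $g=g(q)$. For an integer $i\ge0$, say that $I$ has *type $i$* if every nonzero value of $f_I$ lies in $(e^{-(i+1)/q},e^{-i/q}]$. Put
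$$\rho_i=256\,(g/q)\,e^{-i/2}.$$
We claim that, with probability at least $9/10$, there is no $i\le qL$ for which a free set of type $i$ has $\rho\ge\rho_i$.

Fix a set $I$ of type $i$ with $\rho=\rho(I)\ge\rho_i$. Let $k=|I|$ and $K=e^{i/q}$. Then $Kf_I\le1$ and $g\le K\rho/2\le1/2$. By Proposition 1(b) and (c),
$$K^{-2}\Gamma(K\rho)\ge\frac\rho{KB}\Big(\frac{K\rho}{2g}\Big)^{1+q}=\frac{\rho e^i}B\Big(\frac\rho{2g}\Big)^{1+q}\ge\frac{128\rho\,e^{i/4}}{qB}.$$
Apply (6) to $Kf_I$. If $\varepsilon\le\Gamma(2g)/4$, the error term costs at most half of this bound. For large $M$ we have $N\le k\le2MN\rho$. So by (7), $I$ is free with probability at most
$$\exp(-4ke^{i/4}/q)\le\exp(-k(i+4)/q).$$

Next we count the sets of type $i$ and size $k\ge N$. There are at most $2^N$ choices for the clouds that such a set meets. These clouds contain at most $ke^{(i+1)/q}$ nodes in total. The number of sets is therefore at most
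$$2^N\big(e\cdot e^{(i+1)/q}\big)^k\le\exp(k(i+3)/q).$$
Thus each pair $(i,k)$ contributes at most $e^{-2k}$ to the failure probability. The sum over $i\le qL$ and $k\ge MN\rho_i$ is below $1/10$ for large $M$. This proves the claim.

Any free set splits, cloud by cloud, into free sets of types $i\le qL$ and a remainder on which $f_I\le1/B$. Its $\rho$ is at most $\sum_i\rho_i+1/B=O(g/q)$. This proves the bound $C\beta(q)n$ in the middle range.

*The upper range.* Take $q=q^*$. Define $\tau_1$ by $Q(\tau_1)=L^3/B$, and let $\mu=Q(\tau_1\sqrt{1-2q^*})$, so that $\psi(\mu)=L^3/B$. If $\rho(I)\ge\mu+L^{-2}$, then $\Gamma(\rho(I))\ge2L/B$, because $\Gamma'=2\psi$. By (6) and (7), $I$ is free with probability at most $e^{-LMN/8}$. A union bound over all $2^n$ sets excludes every such $I$ with probability at least $9/10$.

Put $t=\tau\sqrt{1-2q^*}$. Since $\tau_1/\tau=1-O(\ln L/L)$, the arguments of $Q$ defining $\mu$ and $g(q^*)$ differ by $O(t\ln L/L)$. Between them $\varphi=O(t/L)$, by Proposition 2. So $\mu=g(q^*)+O(\eta)$.

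The minimum node cover is thus at most $(1-q^*)n$ in the satisfiable case. In the other case it is at least
$$(1-g(q^*)-O(\eta))n=(R-O(\eta))(1-q^*)n .$$
This proves the assertion about node cover. For $q>q^*$, add isolated nodes until there are $\lceil(1-q^*)n/(1-q)\rceil$ nodes. The minimum cover is unchanged, which gives (a) and (b).

*The lower range.* For $q\le1/L$, the gap is essentially that of [AKS]. Start with our $n$-node graph for density $2/L$. Add disjoint cliques on $B+1$ nodes until the number $n'$ of nodes lies between $n/(qL)$ and $2n/(qL)$. In the satisfiable case, $\alpha\ge2n/L\ge qn'$. In the other case, $\alpha\le O(nL/B)+n'/(B+1)=O(\beta(q)n')$. ∎

## 3. Extensions

### Problems with Weights

Inequality (3) holds node by node, for every feasible solution of the relaxation. We may therefore optimize a weighted objective instead. Theorem 1(a) then holds for arbitrary nonnegative node weights, with the same ratio.

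### Average Degree

Suppose that only the average degree is bounded, a setting studied by Halldórsson [Hd]. Inequality (5) suggests that the best ratio should have order $d/\ln^2d$, and [BGG] remarks that its bounds carry over to average degree. For the approximation ratio this is not so, under our assumptions. The optimum can lie among a few nodes of higher degree, and the answer depends on the middle of the curve.

**THEOREM 3.** *For large $d$, independent set on graphs of average degree at most $d$ has a randomized polynomial-time approximation with ratio $O(d/\ln^{3/2}d)$. Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, this is optimal up to a constant factor.*

*Proof.* Let $\Lambda=\ln d$, $B_j=2^j\lceil d\sqrt\Lambda\rceil$ and $J=\lceil\log_2\Lambda\rceil$. Let $G_0$ be induced by the nodes of degree at most $B_0$. For $1\le j\le J$, let $G_j$ be induced by those of degree in $(B_{j-1},B_j]$; it has at most $2n/(2^j\sqrt\Lambda)$ nodes. At most $n/\Lambda^{3/2}$ nodes are left over.

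Run Theorem 1 on each $G_j$ with bound $B_j$, and run the minimum-degree greedy algorithm on $G$. Let $A$ be the expected size of the best result. Turán's bound gives $A\ge n/(d+1)$.

By (5), $\alpha(G_0)=O(AB_0/\Lambda^2)$. For $j\ge1$, use (4) with $y=(1+2j)/\ln B_j$. Proposition 1(a) gives $g(y)\ge e^{2j}/B_j$, so
$$\alpha(G_j)\le\frac{2n(1+2j)}{2^j\Lambda^{3/2}}+CA\Big((1+2j)\Big(\frac2{e^2}\Big)^j\frac{B_0}{\Lambda^2}+1\Big).$$
Summing gives $\alpha(G)=O(n/\Lambda^{3/2}+AB_0/\Lambda^2)=O(Ad/\Lambda^{3/2})$.

For hardness, take the $n$-node graph of Theorem 2 with $B=\lfloor d\sqrt\Lambda\rfloor$ and $q=2/L$. Add disjoint cliques on $\lfloor d/2\rfloor$ nodes until there are between $2\sqrt\Lambda\,n$ and $3\sqrt\Lambda\,n$ nodes. The average degree is at most $d$. The independence number is $\Omega(n/\Lambda)$ in the satisfiable case, and $O(n\sqrt\Lambda/d)$ in the other. ∎

### Dominating Sets

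The third graph problem with a degree bound in [PY, Theorem 2] is DOMINATING SET-$B$. The greedy algorithm has ratio $L+O(1)$. Trevisan [T] proved hardness $L-O(\ln L)$ for set cover with sets of size $B$, and Chlebík and Chlebíková [CC] transferred it to dominating set. Sampling the elements of a construction of Feige's type [F] makes the coefficient of $\ln L$ equal to 1. The UGC is not needed here.

**THEOREM 4.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for large $B$ there is no randomized polynomial-time approximation for DOMINATING SET-$B$ with ratio $L-\ln L-\ln\ln L-C$.*

*Proof.* A *projection game* is a biregular bipartite graph on $X\cup Y$ with a map $\pi_e:\Sigma\to\Sigma'$ on each edge. A labeling satisfies the edge if $\pi_e$ sends the label of its $X$-end to the label of its $Y$-end. By [ALMSS, Ra], for every fixed $0<\delta<1/2$ it is NP-hard to distinguish satisfiable games from games in which at most a $\delta$ fraction of the edges can be satisfied, with alphabets of size $\delta^{-O(1)}$. We may assume that $|X|$ is large.

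Take $\delta=L^{-16}$, $k=\lceil L^2\rceil$ and $t=L-\ln L-\ln\ln L-C_1$, where $C_1$ is a large constant. There is one *set* for each pair $(x,a)\in X\times\Sigma$. To draw an *element*, choose a random $y\in Y$, independent random edges $e_i=(x_i,y)$ for $i=1,\dots,k$, and a random function $h:\Sigma'\to\{1,\dots,k\}$. Put the element in $(x_i,a)$ whenever $h(\pi_{e_i}(a))=i$.

A given set contains a random element with probability at most $1/|X|$. If the game is satisfiable, the $|X|$ sets of a satisfying labeling cover every element.

Suppose instead that the game has value at most $\delta$. Fix a family of at most $t|X|$ sets, and regard it as a list of labels for each $x$. Let $\mathcal E$ be the event that the lists of $x_1,\dots,x_k$ all have size at most $L^5$ and have pairwise disjoint projections.

The size condition fails with probability at most $kt/L^5$, by Markov's inequality. For given $i\ne j$, the probability that both lists are short and their projections meet is at most $L^{10}\delta$. Otherwise we could satisfy more than a $\delta$ fraction of the edges: give each $x$ a random label from its list, and give each $y$ the projection of an independent random label from the list of a random neighbor. Hence $\Pr[\mathcal E]\ge1-1/L$.

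Conditioned on $\mathcal E$, the total length of the $k$ lists has mean at most $kt/(1-1/L)$. By Jensen's inequality, the element is uncovered with probability at least
$$(1-1/L)(1-1/k)^{kt/(1-1/L)}\ge ce^{-t}.$$

Draw $m=\lceil B|X|/4\rceil$ elements independently. The expected number left uncovered by the family is at least $ce^{C_1}|X|L\ln L$. There are at most $(e|\Sigma|)^{t|X|}=\exp(O(|X|L\ln L))$ families. For large $C_1$, Chernoff's bound shows that, with probability at least $9/10$, every family leaves more than $(t+1)|X|$ elements uncovered.

Delete all elements that lie in a set of size at least $B$. Their expected number is at most $mk|\Sigma|(e/3)^{B-1}\le|X|/10$. So with probability at least $9/10$, at most $|X|$ elements are deleted.

Form the incidence graph of the sets and the remaining elements. Partition the sets into $\lceil|X||\Sigma|/B\rceil\le|X|/L$ groups of size at most $B$, and join a new node to each group. All degrees are at most $B$, since $k|\Sigma|=L^{O(1)}$.

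In the satisfiable case, there is a dominating set of size at most $(1+1/L)|X|$. In the other case, take any $t|X|$ or fewer nodes. The sets among them leave more than $t|X|$ of the remaining elements uncovered, so some element is not dominated. The gap is at least $t/(1+1/L)\ge t-1$. ∎

## 4. Discussion

INDEPENDENT SET-$B$ and NODE COVER-$B$ are equivalent under L-reductions, although their approximation ratios are very different. Theorems 1 and 2 exhibit the two ratios as the slopes at the two ends of one curve. Under the stated assumptions, Lovász's relaxation is optimal up to a constant factor at every point of that curve, and up to an additive $O(\eta)$ on its upper part.

We have not determined the constant factor below $q^*$, and our results concern only large $B$. For dominating set we prove a lower bound with no matching algorithm, so its second-order term is not settled here.
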